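# Finite-sample inadmissibility of four likelihood-based tests in the Birnbaum–Saunders regression model with replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio, Wald, score and gradient tests for coefficients of a Birnbaum–Saunders regression are known to have the same local power to order $n^{-1/2}$. We show that in replicated experiments all four are inadmissible. Suppose that the model has an intercept and that the hypothesis is given by integer contrasts among design points with at least five replicates each. Then each test has a nonrandomized competitor with exactly the same rejection probability at every null point and strictly larger power at every alternative. The shape parameter is unknown, the parameter space is unrestricted, and the sample size $n$ need not be large. The critical value may be any positive number, less than $n$ for the score and gradient tests. A similar result holds for testing a value of the shape parameter below 2, when one design point has five replicates. We also give a necessary condition for admissibility of any test, when two replicated design points share their nuisance covariates. Integer contrasts are necessary if the test may be altered only on a compact set.

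*Keywords:* Admissibility; Birnbaum–Saunders distribution; Gradient test; Likelihood ratio test; Nuisance parameter; Score test; Wald test.

## 1. Introduction

The fatigue life distribution of Birnbaum and Saunders (1969), written $\mathcal{BS}(\alpha,\eta)$, has density
$$
f(t;\alpha,\eta)=\frac{\exp(\alpha^{-2})}{2\alpha\sqrt{2\pi\eta}}\;t^{-3/2}(t+\eta)\exp\Big\{-\frac{1}{2\alpha^2}\Big(\frac t\eta+\frac\eta t\Big)\Big\},\qquad t>0, \tag{1}
$$
with shape $\alpha>0$ and median $\eta>0$. In the regression model of Rieck and Nedelman (1991), the lifetimes $t_1,\dots,t_n$ are independent and
$$
t_i\sim\mathcal{BS}(\alpha,e^{\mu_i}),\qquad \mu_i=x_i^\top\beta .
$$

Hypotheses in this model are tested with the likelihood ratio, Wald or score statistic, or with the gradient statistic of Terrell (2002). Lemonte and Ferrari (2011) asked which of them should be used. For regression coefficients they found that the local powers agree to order $n^{-1/2}$, and their simulated size-adjusted power curves could not be told apart. For the shape parameter, the ranking depends on the side of the alternative. These comparisons leave open whether some other test can do better everywhere.

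There is reason to expect that none can. As $\alpha\to0$, the rescaled log-lifetimes follow a normal linear model. There the four tests for regression coefficients reduce to the $F$ test, which is admissible (Kiefer and Schwartz, 1965). We show that in $\mathcal{BS}$ regression, under conditions on replication and on the hypothesis, all four are nevertheless inadmissible.

The closest earlier work is of three kinds.

* Higher-order comparisons, such as those of Mukerjee and SenGupta (1993) and Kumon et al. (2014), concern expansions of local power.
* Complete class theorems are available for exponential families, where convexity of the acceptance region or of its sections is the key condition (A. Birnbaum, 1955; Matthes and Truax, 1967), and for simple null hypotheses (Brown and Marden, 1989).
* Lehmann (2006) shows that an integrated likelihood test improves on the likelihood ratio test, unless the two coincide, in problems invariant under a transitive group.

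Here the null hypothesis is composite, the family is not exponential, and the shape parameter is not removed by invariance. To our knowledge, admissibility in this model has not been studied.

The source of the phenomenon is the factor $t+\eta$ in (1). This factor also makes the $\mathcal{BS}$ law a mixture of an inverse Gaussian and a reciprocal inverse Gaussian law (Desmond, 1986). With replicates, it makes the likelihood itself an affine function of certain statistics. If the boundary of a test is not correspondingly flat, parts of the acceptance and rejection regions can be exchanged at no cost. We turn this freedom into a gain by using differential operators, in the manner of Wijsman's (1958) construction of similar tests.

Section 2 recalls the tests. Section 3 gives the factorization of the likelihood and the exchange argument. Section 4 proves inadmissibility, first for the regression coefficients and then for the shape. Section 5 treats arbitrary tests and the design condition. Section 6 gives applications, and Section 7 concludes.

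## 2. Background

Let $y_i=\log t_i$. The $n\times p$ matrix $X$ with rows $x_i^\top$ has rank $p$, and its first column consists of ones. The parameter $\theta=(\beta,\alpha)$ ranges over all of $\mathbb R^p\times(0,\infty)$. Up to a constant, the log-likelihood is
$$
\ell(\theta)=\sum_{i=1}^n\log\cosh\frac{y_i-\mu_i}{2}-n\log\alpha-\frac{2nQ(\beta)}{\alpha^2},
\qquad Q(\beta)=\frac1n\sum_{i=1}^n\sinh^2\frac{y_i-\mu_i}{2}.
$$
For fixed $\beta$ it is maximized at $\alpha^2=4Q(\beta)$. The profile log-likelihood is therefore, up to a constant,
$$
\ell_P(\beta)=\sum_{i=1}^n\log\cosh\frac{y_i-\mu_i}{2}-\frac n2\log Q(\beta).
$$
Hats and tildes denote unrestricted and restricted maximum likelihood estimates. Where these fail to exist or to be unique, any measurable convention may be used.

Write $X=(X_1\;X_2)$ and $\beta=(\beta_1,\beta_2)$, with the intercept in $X_1$. We consider $\mathcal H_0:\beta_2=0$. Any other null value is reduced to this one by subtracting an offset from $y$. Let $H$ and $H_1$ be the orthogonal projections onto the column spaces of $X$ and $X_1$, and put $R=(I-H_1)X_2$. The likelihood ratio, Wald, score and gradient statistics are
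$$
S_1=2\{\ell(\hat\theta)-\ell(\tilde\theta)\},\qquad
S_2=\frac{\psi(\hat\alpha)}4|R\hat\beta_2|^2,\qquad
S_3=\frac{4\,\tilde U^\top(R^\top R)^{-1}\tilde U}{\psi(\tilde\alpha)},\qquad
S_4=\tilde U^\top\hat\beta_2 .
$$
Here $\tilde U=\partial\ell(\tilde\theta)/\partial\beta_2$ and $\psi(\alpha)=2+4/\alpha^2-\mathbb E\{4/(4+\alpha^2Z^2)\}$, with $Z$ standard normal.

For $\mathcal H_0:\alpha=\alpha_0$, the statistic $S_1$ has the same form. With $\xi=4Q(\tilde\beta)/\alpha_0^2$, the others are
$$
S_2=2n\Big(1-\frac{\alpha_0}{\hat\alpha}\Big)^2,\qquad
S_3=\frac n2(1-\xi)^2,\qquad
S_4=n(1-\xi)\Big(1-\frac{\hat\alpha}{\alpha_0}\Big). \tag{2}
$$

A test $\phi$ is *inadmissible* if another test has error probability no larger at every $\theta$ and smaller at some $\theta$. We say that $\phi^*$ *strictly dominates* $\phi$ if
$$
\mathbb E_\theta\phi^*=\mathbb E_\theta\phi\ \text{ at every null point},\qquad
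\mathbb E_\theta\phi^*>\mathbb E_\theta\phi\ \text{ at every alternative}.
$$

## 3. The likelihood in a replicated $\mathcal{BS}$ regression

A *cell* is a set of five observations with the same row of $X$. Fix cells $j=1,\dots,J$ with distinct rows. Let $\mu_j$ be the linear predictor in cell $j$, and put $\eta_j=e^{\mu_j}$. All remaining observations, including any further replicates, are collected in $y'$.

Let $e_1,\dots,e_5$ be the elementary symmetric functions of the lifetimes in cell $j$. Put
$$
u_j=\sum t_i=e_1,\qquad v_j=\sum t_i^{-1}=e_4/e_5,\qquad w_j=(w_{j1},w_{j2},w_{j3})=(e_2,e_3,e_5).
$$
Then
$$
P_j(\eta):=\prod_{i\in\text{cell }j}(\eta+t_i)=\eta^4(\eta+u_j)+w_{j1}\eta^3+w_{j2}\eta^2+w_{j3}(v_j\eta+1).
$$

Let $\Omega$ be the open set of samples that are strictly increasing within each cell. On $\Omega$, the vectors $z=(u,v,y')$ and $w=(w_1,\dots,w_J)$ form a smooth system of coordinates. By (1), the density in these coordinates is
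$$
f_\theta(z,w)=\rho(z,w)\,L_\theta(z)\prod_{j=1}^JP_j(\eta_j),\qquad
L_\theta(z)=C_\theta(y')\exp\Big\{-\sum_j(a_ju_j+b_jv_j)\Big\}. \tag{3}
$$
Here $a_j=1/(2\alpha^2\eta_j)$ and $b_j=\eta_j/(2\alpha^2)$. The functions $\rho$ and $C_\theta$ are smooth and positive, and $\rho$ does not involve $\theta$.

A *fibre* is a subset of $\Omega$ on which $z$ is fixed. A function of $w$ is *multi-affine* if it is affine in each $w_j$ separately. Such functions are the linear functions of
$$
M(w)=(1,w_1)\otimes\cdots\otimes(1,w_J).
$$
By (3), $f_\theta/\rho$ is multi-affine on every fibre.

For a nonrandomized test, let $\mathcal A$ and $\mathcal R$ be the interiors in $\Omega$ of its acceptance and rejection regions. Call the test *curved* if, on some fibre $z=z^\circ$, no nonzero multi-affine function is both nonpositive on $\mathcal A$ and nonnegative on $\mathcal R$.

**Lemma 1.** *Let $\phi$ be curved. There is an open ball $\mathcal Z$ about $z^\circ$ with the following property. For each continuous $K$ with compact support in $\mathcal Z$, there are $\kappa>0$ and a nonrandomized test $\phi^*$, equal to $\phi$ outside a compact set, such that*
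$$
\mathbb E_\theta(\phi^*-\phi)=\kappa\prod_j\eta_j^2\int K(z)L_\theta(z)\,dz\qquad\text{for all }\theta. \tag{4}
$$

The proof uses a separation argument familiar from the generalized Neyman–Pearson lemma (Dantzig and Wald, 1951). It ends with an elementary case of the elimination of randomization (Dvoretzky et al., 1951).

*Proof.* Consider the convex cone generated by $M(w)$ for $(z^\circ,w)\in\mathcal A$ and by $-M(w)$ for $(z^\circ,w)\in\mathcal R$. By assumption it lies in no closed half-space, so it is the whole space.

Let $\mathbf e$ be the coordinate vector corresponding to the monomial $\prod_jw_{j2}$. There are distinct points $w^1,\dots,w^N$ and numbers $c_l^\pm\ge0$ with
$$
\pm\mathbf e=\sum_lc_l^\pm\sigma_lM(w^l),
$$
where $\sigma_l=1$ if $(z^\circ,w^l)\in\mathcal A$ and $\sigma_l=-1$ if $(z^\circ,w^l)\in\mathcal R$. Choose disjoint cubes $W_l$ centred at $w^l$, and a ball $\mathcal Z$, so that the closure of each $\mathcal Z\times W_l$ lies in $\mathcal A$ or in $\mathcal R$. The average of $M$ over $W_l$ is exactly $M(w^l)$.

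On $\mathcal Z\times W_l$, reverse the decision of $\phi$ with probability
$$
q(z,w)=\kappa\,\frac{c_l^+K^+(z)+c_l^-K^-(z)}{|W_l|\,\rho(z,w)},
$$
where $K^\pm$ are the positive and negative parts of $K$. For small $\kappa$ we have $q<1$. The resulting test satisfies
$$
\int(\phi^*-\phi)\,\rho\,M\,dw=\kappa K(z)\,\mathbf e .
$$
The coefficient of $\prod_jw_{j2}$ in $\prod_jP_j(\eta_j)$ is $\prod_j\eta_j^2$, so (4) follows from (3).

To remove the randomization, fix $z$ and consider a segment crossing $W_l$ parallel to the $w_{11}$ axis. Replace $q$ on this segment by the indicator of a subinterval with the same integrals against $\rho$ and $w_{11}\rho$. Such a subinterval exists: slide an interval of the required $\rho$-mass from left to right, and its first moment passes from the least to the greatest possible value. For positive mass its endpoints are unique and depend continuously on the other coordinates, so the new test is measurable. Since $f_\theta/\rho$ is affine in $w_{11}$, no rejection probability changes. ∎

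We also need an interpolation property. On a given fibre, $P_j$ belongs to the four-dimensional space
$$
\mathcal V_j=\operatorname{span}\{\eta^4(\eta+u_j),\ \eta^3,\ \eta^2,\ v_j\eta+1\}.
$$
Every element of $\mathcal V_j$ near $P_j$ is a positive multiple of the polynomial of another sample on that fibre. Constant factors do not affect the four statistics, so we may regard them locally as functions on $\mathcal V_1\times\dots\times\mathcal V_J$. Multi-affine functions then become multilinear forms.

The coefficients of a nonzero $D\in\mathcal V_j$ have at most three sign changes. By Descartes' rule, $D$ has at most three positive zeros, counted with multiplicity. Consider the functions
$$
g(\mu)=D(e^\mu)/P_j(e^\mu),\qquad D\in\mathcal V_j. \tag{5}
$$
Among them we may therefore prescribe $g$ and $g'$ at two distinct points, or $g,g',g'',g'''$ at one point, and the solution is unique.

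## 4. Exact power

### 4.1. Regression coefficients

We impose the following condition on the design and the hypothesis.

**(D)** There are cells $1,\dots,J$ and a finite set $\mathcal K\subset\mathbb Z^J$ such that $\beta_2=0$ if and only if $\sum_jk_j\mu_j=0$ for all $k\in\mathcal K$.

Because $X_1$ contains the intercept, each $k\in\mathcal K$ satisfies $\sum_jk_j=0$. Condition (D) holds whenever the rows of the cells span $\mathbb R^p$ and their $X_1$ entries are rational. It places no restriction on the other rows of $X$.

The critical value may be a constant. It may also depend on the fitted shape, as it does after a Bartlett correction (Lemonte et al., 2010). Let $c$ be continuously differentiable on $[0,\infty)$. We reject when $F>0$, where
$$
F=S_i-c(\tilde\alpha)\quad(i=1,3,4),\qquad\text{or}\qquad F=S_2-c(\hat\alpha).
$$

**Theorem 1.** *Assume (D) and $c(0)>0$. For the score and gradient tests assume also $c(0)<n$. Then each of the four tests of $\beta_2=0$ is strictly dominated by a nonrandomized test that agrees with it outside a compact set.*

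We first describe how $F$ varies along a fibre. Call a sample *regular* if, in a neighbourhood of it, both maximizers are unique, nondegenerate and smooth functions of the data.

At a regular sample, and for small $\lambda\in\mathbb R^J$, consider the tilted function
$$
\ell(\theta)+\sum_j\lambda_j\mu_j .
$$
Let $\hat\theta(\lambda)$ and $\tilde\theta(\lambda)$ be its unrestricted and restricted stationary points near $\hat\theta$ and $\tilde\theta$. Let $\tilde U(\lambda)$ be its derivative in $\beta_2$ at $\tilde\theta(\lambda)$. For the Wald, score and gradient tests, substituting $\hat\theta(\hat\lambda)$, $\tilde\theta(\tilde\lambda)$ and $\tilde U(\tilde\lambda)$ into $F$ gives a function $\Phi(\hat\lambda,\tilde\lambda)$. Define the derivatives at zero
$$
\hat d_j=\frac{\partial\Phi}{\partial\hat\lambda_j},\qquad
\tilde d_j=\frac{\partial\Phi}{\partial\tilde\lambda_j},\qquad
\hat m_{jk}=\frac{\partial\hat\mu_j}{\partial\lambda_k},\qquad
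\tilde m_{jk}=\frac{\partial\tilde\mu_j}{\partial\lambda_k}.
$$
The numbers $\hat m_{jj}$ and $\tilde m_{jj}$ are positive, being quadratic forms in inverse observed information matrices.

If the sample moves slightly within its fibre, $\ell$ changes by a constant plus $\sum_j\gamma_j(\mu_j)$, where $\gamma_j(\mu)=\log\{P_j^{\rm new}(e^\mu)/P_j(e^\mu)\}$. The likelihood equations show that the new estimates are $\hat\theta(\hat\lambda)$ and $\tilde\theta(\tilde\lambda)$, where
$$
\hat\lambda_j=\gamma_j'\{\hat\mu_j(\hat\lambda)\},\qquad
\tilde\lambda_j=\gamma_j'\{\tilde\mu_j(\tilde\lambda)\}. \tag{6}
$$
For these three tests the new value of $F$ is $\Phi(\hat\lambda,\tilde\lambda)$.

**Lemma 2.** *Under the assumptions of Theorem 1, each test has a regular sample $y^\circ\in\Omega$ with $F(y^\circ)=0$. For suitable cells $A$ and $B$, the corresponding statement below holds throughout a neighbourhood of $y^\circ$.*

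1. *Likelihood ratio: $\hat\mu_A\ne\tilde\mu_A$.*
2. *Wald: $\hat d_A\ne0$ and $\hat d_A\hat m_{AB}\ne\hat d_B\hat m_{AA}$.*
3. *Score: $\tilde d_A\ne0$ and $\tilde d_A\tilde m_{AB}\ne\tilde d_B\tilde m_{AA}$.*
4. *Gradient: $\hat\mu_A\ne\tilde\mu_A$ and $\hat d_A\tilde d_A\ne0$. Moreover, some function (5) for cell $A$ has $g'(\hat\mu_A)=g'(\tilde\mu_A)=0$ and $g'''>0$ between these two points.*

*Proof.* We use samples $y=\epsilon y^*$, with $\epsilon$ small and $y^*$ near a fixed vector outside the column space of $X$. This restricts only where the test is altered. It places no restriction on $\theta$.

*Regularity.* Jensen's inequality gives
$$
-\tfrac n2\log Q(\beta)\le\ell_P(\beta)\le\tfrac n2\log\{1+1/Q(\beta)\}.
$$
Since $Q(0)=O(\epsilon^2)$, any $\beta$ with $\ell_P(\beta)\ge\ell_P(0)$ has $Q(\beta)=O(\epsilon^2)$. Also $4nQ(\beta)\ge|y-X\beta|^2$. Both maximizations may therefore be confined to a fixed compact set of values of $\beta/\epsilon$ and $\sigma=\alpha/\epsilon$, with $\sigma$ bounded away from zero.

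In these variables $\ell+n\log\epsilon$ is smooth up to and including $\epsilon=0$. At $\epsilon=0$ it is the normal log-likelihood, whose restricted and unrestricted maxima are unique and nondegenerate. Compactness and the implicit function theorem give regularity for small $\epsilon$.

The function $\epsilon^2\psi(\epsilon\sigma)/4$ is also smooth, and equals $\sigma^{-2}$ at $\epsilon=0$. Rescale $\lambda$ to $\epsilon\lambda$. Then $F$, the fitted values and the derivatives defined above are all continuous at $\epsilon=0$, and we compute them there.

*The normal limit.* Identify each cell with one of its observations, so that $\lambda$ and $k$ become vectors in $\mathbb R^n$. Put $\Pi=H-H_1$, $\delta=\Pi y^*$ and $r=(I-H)y^*$. To first order, the tilt leaves $\hat\sigma$ and $\tilde\sigma$ unchanged and moves the fitted vectors by $\hat\sigma^2H\lambda$ and $\tilde\sigma^2H_1\lambda$. Thus $\hat m_{jk}=\hat\sigma^2H_{jk}$ and $\tilde m_{jk}=\tilde\sigma^2(H_1)_{jk}$. To the same order,
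$$
S_2=\frac{|\delta+\hat\sigma^2\Pi\hat\lambda|^2}{\hat\sigma^2},\qquad
S_3=\frac{|\delta+\tilde\sigma^2\Pi\tilde\lambda|^2}{\tilde\sigma^2},\qquad
S_4=\Big(\frac{\delta}{\tilde\sigma^2}+\Pi\tilde\lambda\Big)^{\!\top}(\delta+\hat\sigma^2\Pi\hat\lambda).
$$
Hence $\hat d_j=2\delta_j$ for the Wald test and $\tilde d_j=2\delta_j$ for the score test. For the gradient test, $\hat d_j=\delta_j\hat\sigma^2/\tilde\sigma^2$ and $\tilde d_j=\delta_j$. In every case $\hat\mu_j-\tilde\mu_j=\delta_j$.

*Choice of cells.* By (D), some $k\in\mathcal K$ has $H_1k=0$ and $\Pi k\ne0$. Let $\mathcal N$ be the nonempty set of cells whose column of $\Pi$ is nonzero. Choose $\delta$ in the range of $\Pi$ with $k^\top\delta\ne0$ and with $\delta_j\ne0$ for all $j\in\mathcal N$. For the likelihood ratio and gradient tests, take any $A\in\mathcal N$.

For the score test, also take any $A\in\mathcal N$. If $\delta_B(H_1)_{AA}=\delta_A(H_1)_{AB}$ for all cells $B$, then $(H_1)_{AA}\,k^\top\delta=\delta_A(H_1k)_A=0$. This is false, so a suitable $B$ exists.

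For the Wald test, suppose first that $\mathcal N$ contains two cells. Their rows of $X$ are distinct and have first entry 1, so the corresponding $2\times2$ submatrix of $H$ is nonsingular. At least one of its rows is not proportional to the corresponding pair of entries of $\delta$. Call that cell $A$ and the other $B$. If instead $\mathcal N=\{A\}$, then $k_A\ne0$, and $(H_1k)_A=0$ gives a cell $B\ne A$ with $(H_1)_{AB}\ne0$. For this cell $\delta_B=0$ and $H_{AB}=(H_1)_{AB}\ne0$, as required.

*Choice of sample.* Let $r$ have entries $(-2,-1,0,1,2)$ in every cell and zero elsewhere. Then $Hr=0$, and $y^*=r+\tau\delta$ is increasing within each cell. With $\zeta=\tau^2|\delta|^2/|r|^2$, the limiting statistics are
$$
S_1=n\log(1+\zeta),\qquad S_2=n\zeta,\qquad S_3=S_4=\frac{n\zeta}{1+\zeta}.
$$
Each crosses $c(0)$ at some $\tau_0>0$. For small $\epsilon$ there is therefore a zero of $F$ with $\tau$ near $\tau_0$, and the inequalities just established persist near that sample.

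*The function in part 4.* As $\epsilon\to0$, we have $u_A,v_A\to5$, $P_A\to(\eta+1)^5$, and the unscaled values $\hat\mu_A,\tilde\mu_A$ tend to zero. Impose on (5) the conditions
$$
g(\tilde\mu_A)=0,\qquad g'(\tilde\mu_A)=0,\qquad
\frac{g'(\hat\mu_A)-g'(\tilde\mu_A)}{\hat\mu_A-\tilde\mu_A}=0,\qquad g'''(0)=1 .
$$
This linear system converges to the nonsingular system that prescribes $g,g',g'',g'''$ at zero. For small $\epsilon$ it has a solution with bounded coefficients, and then $g'''>0$ between $\tilde\mu_A$ and $\hat\mu_A$. ∎

*Proof of Theorem 1.* We first show that each test is curved. Suppose instead that, on the fibre through $y^\circ$, a nonzero multilinear form $G$ satisfies $GF\ge0$ near $y^\circ$.

Write $d_AF$ for the differential with respect to $P_A$. For the likelihood ratio test, its value in the direction corresponding to $g$ in (5) is $2g(\hat\mu_A)-2g(\tilde\mu_A)$ plus a multiple of $g'(\tilde\mu_A)$. For the other tests, (6) gives the value
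$$
\hat d_A\,g'(\hat\mu_A)+\tilde d_A\,g'(\tilde\mu_A).
$$
By Lemma 2 and interpolation, $d_AF\ne0$. So $\mathcal M=\{F=0\}$ is locally a hypersurface in the fibre. Since $F$ changes sign across it, $G$ vanishes on it.

The projection of $\mathcal M$ onto the polynomials of the other cells is open. After moving $y^\circ$ slightly along $\mathcal M$, we may therefore assume that $G$ is a nonzero linear form in $P_A$. Each nearby section of $\mathcal M$, with the other cells fixed, is then an open piece of a hyperplane. Consequently, at all points of $\mathcal M$ near $y^\circ$,
$$
\ker d_AF=\ker G\big(\,\cdot\,,(P_j)_{j\ne A}\big). \tag{7}
$$

*Likelihood ratio test.* Choose $g$ with $g(\tilde\mu_A)=g'(\tilde\mu_A)=g(\hat\mu_A)=0$ and $g'(\hat\mu_A)=1$. This direction is tangent to the section. Since the section is flat, $P_A(1+sg)$ lies in it for small $s$.

Along this line the restricted estimate and the restricted maximum do not change. The likelihood at the original $\hat\theta$ does not change either, but for $s\ne0$ that point is no longer stationary. The unrestricted maximum therefore increases, and $F>0$. This is a contradiction.

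*Wald and score tests.* Drop the accents, using hats for the Wald test and tildes for the score test. At each sample near $y^\circ$, (6) gives
$$
dF=\sum_jd_j\,g_j'(\mu_j),\qquad d\mu_A=\sum_jm_{Aj}\,g_j'(\mu_j),
$$
where the $\mu_j$ are the fitted values at that sample.

Choose $E\in\mathcal V_B$ whose function (5) has derivative 1 at $\mu_B$. Since $d_AF\ne0$, there is a continuously differentiable curve $(P_A(s),P_B+sE)$ in $\mathcal M$, with the other cells fixed. At $s=0$,
$$
\frac{d\mu_A}{ds}=m_{AB}-\frac{m_{AA}d_B}{d_A}\ne0 ,
$$
so $\mu_A(s)$ fills an interval.

The forms $G(\,\cdot\,,P_B+sE)$ span a space of dimension at most two. Their common kernel in $\mathcal V_A$ thus contains linearly independent polynomials $D_1$ and $D_2$. By (7), both $D_1/P_A(s)$ and $D_2/P_A(s)$ have zero derivative at $\eta=e^{\mu_A(s)}$. Hence $D_1'D_2-D_1D_2'$ vanishes on an interval. This makes $D_1$ and $D_2$ proportional, a contradiction.

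*Gradient test.* Take $g$ from part 4 of Lemma 2. By (6), $\hat\lambda=\tilde\lambda=0$ along $P_A(1+sg)$, so this line lies in $\mathcal M$. Let $h$ be another function of the form (5). Apply (6) with $\gamma_A=\log(1+sg+\tau h)$ and differentiate at $\tau=0$. This gives
$$
\frac{\partial F}{\partial\tau}
=\frac{\hat d_A\,h'(\hat\mu_A)}{1+s\{g(\hat\mu_A)-\hat m_{AA}g''(\hat\mu_A)\}}
+\frac{\tilde d_A\,h'(\tilde\mu_A)}{1+s\{g(\tilde\mu_A)-\tilde m_{AA}g''(\tilde\mu_A)\}} .
$$
By (7), the kernel of this linear form in $h$ does not depend on $s$. The values $h'(\hat\mu_A)$ and $h'(\tilde\mu_A)$ can be prescribed freely, and $\hat d_A\tilde d_A\ne0$. The two expressions in braces must therefore be equal.

However, $g'$ is strictly convex between the two fitted values and vanishes at both. So $g$ is strictly decreasing there, $g''\le0$ at the left endpoint, and $g''\ge0$ at the right endpoint. The expression in braces is strictly larger at the left endpoint, a contradiction.

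All four tests are thus curved, and Lemma 1 applies. Let $\omega\ge0$ be a nonzero smooth function with compact support in $\mathcal Z$. Write each $k\in\mathcal K$ as the difference $k^+-k^-$ of its positive and negative parts, and take
$$
K=\sum_{k\in\mathcal K}\Big(\prod_j\partial_{v_j}^{\,k_j^+}-\prod_j\partial_{v_j}^{\,k_j^-}\Big)^2\omega .
$$
Integration by parts in (4) yields
$$
\mathbb E_\theta(\phi^*-\phi)
=\kappa\prod_j\eta_j^2\;\sum_{k\in\mathcal K}\Big(\prod_jb_j^{k_j^+}-\prod_jb_j^{k_j^-}\Big)^2\int\omega L_\theta\,dz . \tag{8}
$$
Since $b_j=e^{\mu_j}/(2\alpha^2)$ and $\sum_jk_j=0$, the $k$th square vanishes exactly when $\sum_jk_j\mu_j=0$. By (D), (8) is zero under $\mathcal H_0$ and positive at every alternative. ∎

### 4.2. The shape parameter

For the shape parameter one cell suffices, and there is no arithmetic condition.

**Theorem 2.** *Suppose that some row of $X$ occurs at least five times and that $0<\alpha_0<2$. Let $c>0$ be a constant, with $c<n/2$ for the score test and $c<n$ for the gradient test. Then each of the four tests that reject $\alpha=\alpha_0$ when $S_i>c$ is strictly dominated by a nonrandomized test that agrees with it outside a compact set.*

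*Proof.* Take $J=1$. Consider the sample with entries $\tau(-2,-1,0,1,2)$ in the cell and zero elsewhere. Put $Q_0=Q(0)$, and restrict $\tau>0$ so that $4Q_0<\alpha_0^2$. In particular, $Q_0<1$.

Write $s_i=\sinh^2(\mu_i/2)$, and let $\bar s$ be their mean. For a pair of observations $\pm y$ with common predictor $\mu$, put $s=\sinh^2(\mu/2)$ and $s_y=\sinh^2(y/2)$. Then
$$
\cosh\tfrac{y-\mu}2\cosh\tfrac{y+\mu}2=1+s_y+s,\qquad
\sinh^2\tfrac{y-\mu}2+\sinh^2\tfrac{y+\mu}2=2s_y+2s+4s_ys .
$$
These identities and Jensen's inequality give
$$
Q(\beta)\ge Q_0+\bar s,\qquad
\ell_P(\beta)-\ell_P(0)\le\frac n2\log\frac{1+\bar s}{1+\bar s/Q_0}. \tag{9}
$$
As $Q_0<1$, zero is a nondegenerate and well-separated maximizer of $\ell_P$. Near this sample $Q$ is bounded away from zero, so $\ell_P$ is Lipschitz in $y$, uniformly in $\beta$. Moreover,
$$
-\frac{\partial^2\ell}{\partial\beta\,\partial\beta^\top}
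=\sum_i\Big\{\frac{\cosh(y_i-\mu_i)}{\alpha^2}-\frac14\operatorname{sech}^2\frac{y_i-\mu_i}2\Big\}x_ix_i^\top, \tag{10}
$$
so $\ell(\cdot,\alpha_0)$ is strongly concave. The sample is therefore regular, with $\hat\beta=\tilde\beta=0$ and $\hat\alpha^2=4Q_0$.

With $\zeta=\hat\alpha/\alpha_0$, which increases with $\tau$, the four statistics equal
$$
n(\zeta^2-1-2\log\zeta),\qquad 2n(1-1/\zeta)^2,\qquad \tfrac n2(1-\zeta^2)^2,\qquad n(1-\zeta^2)(1-\zeta).
$$
On $(0,1)$ they decrease strictly to zero from $\infty$, $\infty$, $n/2$ and $n$, respectively. Fix $\tau$ so that $S_i=c$.

Now move along the line $P_1(1+\nu g)$ in the fibre, where $g(0)=0$ and $g'(0)=1$. We claim that $S_i<c$ for small $\nu\ne0$.

The function $Q$ depends on the data only through $z$, so it does not change. The point $\beta=0$ is no longer stationary, so $\hat\beta$ and $\tilde\beta$ are small and nonzero. By (9), both $\hat\alpha/\alpha_0$ and $\xi$ strictly increase, while staying below one. By (2), this proves the claim for $S_2$, $S_3$ and $S_4$.

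For the likelihood ratio statistic, expansion of the two maxima gives
$$
S_1=c+\nu^2(\hat m_{11}-\tilde m_{11})+o(\nu^2).
$$
The mixed derivative of $\ell$ in $\beta$ and $\alpha$ vanishes at $\beta=0$. Hence $\hat m_{11}$ and $\tilde m_{11}$ are the quadratic forms of the cell's row in the inverse of (10), at $\hat\alpha$ and $\alpha_0$ respectively. The matrix (10) is strictly decreasing in $\alpha$, and $\hat\alpha<\alpha_0$. Thus $\hat m_{11}<\tilde m_{11}$, and the claim follows.

Fix two small values of $\nu$ of opposite signs, and then decrease $\tau$ slightly. By continuity we obtain three collinear points on one fibre, with the middle point in $\mathcal R$ and the outer two in $\mathcal A$. The same pattern holds on all nearby parallel lines. An affine function that is nonnegative on $\mathcal R$ and nonpositive on $\mathcal A$ vanishes on each of these lines, and hence identically. The test is therefore curved.

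Apply Lemma 1 with $K=\{\partial_{u_1}\partial_{v_1}-1/(4\alpha_0^4)\}^2\omega$, where $\omega$ is as before. Since $a_1b_1=1/(4\alpha^4)$,
$$
\mathbb E_\theta(\phi^*-\phi)=\frac{\kappa\eta_1^2}{16}\big(\alpha^{-4}-\alpha_0^{-4}\big)^2\int\omega L_\theta\,dz .
$$
This is zero at $\alpha=\alpha_0$ and positive elsewhere. ∎

## 5. Admissible tests and the design condition

The exchange argument also restricts the form of an arbitrary admissible test.

**Theorem 3.** *Suppose that two of the cells have the same $X_1$ entries. Let $\phi$ be an admissible test of $\beta_2=0$, possibly randomized. Then, for almost every $z$, there is a nonzero multi-affine function $G_z$ such that*
$$
\phi(z,w)=\mathbf 1\{G_z(w)>0\}\qquad\text{for almost every }w\text{ with }(z,w)\in\Omega .
$$

By relabelling, the same holds for every ordering of the observations within the cells.

*Proof.* Consider the countably many compact rational boxes $\mathcal Z\times W\subset\Omega$. For $z\in\mathcal Z$, form the vectors
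$$
\int_W(1-\phi)M\,dw,\qquad -\int_W\phi\,M\,dw .
$$
Fix $z$, and suppose that all these vectors together do not generate the whole space as a convex cone. Separation gives a nonzero multi-affine $G_z$ with $(1-\phi)G_z\le0\le\phi\,G_z$ almost everywhere on the fibre. The zero set of $G_z$ is null, so $\phi$ has the stated form on that fibre.

Suppose that the cone is the whole space for a set of $z$ of positive measure. By countability, one finite family of boxes represents both $\mathbf e$ and $-\mathbf e$, with uniformly bounded nonnegative coefficients, for all $z$ in a bounded set $\mathcal Z_0$ of positive measure. The coefficients of least Euclidean norm are measurable in $z$. As in Lemma 1, add to $\phi$ small multiples of $\mathbf 1_W(1-\phi)/\rho$ and of $-\mathbf 1_W\phi/\rho$. This gives a test satisfying (4) for any bounded measurable $K$ that vanishes outside $\mathcal Z_0$.

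Let $A$ and $B$ be the two cells in the statement. Let $\Delta_A$ and $\Delta_B$ be the displacements of $z$ that increase $v_A$ and $v_B$ by $\tau>0$. By continuity of translation in $L^1$, the set
$$
\mathcal E=\{z:\ z+2\Delta_A,\ z+\Delta_A+\Delta_B,\ z+2\Delta_B\in\mathcal Z_0\}
$$
has positive measure for small $\tau$. Take
$$
K(z)=\mathbf 1_{\mathcal E}(z-2\Delta_A)-2\,\mathbf 1_{\mathcal E}(z-\Delta_A-\Delta_B)+\mathbf 1_{\mathcal E}(z-2\Delta_B).
$$
Then
$$
\int KL_\theta\,dz=\big(e^{-\tau b_A}-e^{-\tau b_B}\big)^2\int_{\mathcal E}L_\theta\,dz .
$$
This is zero under $\mathcal H_0$, nonnegative everywhere, and positive when $\mu_A\ne\mu_B$. Hence $\phi$ is inadmissible, a contradiction. ∎

The integer coefficients in (D) cannot be dispensed with if the test is to be altered only on a compact set.

**Theorem 4.** *Let $\phi$ and $\phi^*$ agree outside a compact set of values of $y$, and let them have equal rejection probabilities whenever $\beta_2=0$. Then they have equal power at every $\theta$ such that $k^\top X\beta=0$ for all $k\in\mathbb Z^n$ with $k^\top X_1=0$. In particular, if every row of $X$ occurs at least five times, then (D) is necessary for the conclusion of Theorem 1.*

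*Proof.* Fix $\alpha$, and let $\Gamma(\mu)$ be the expectation of $\phi^*-\phi$ when the vector of log-medians is an arbitrary $\mu\in\mathbb R^n$. By compact support, $\Gamma$ extends to an entire function on $\mathbb C^n$. The form of the density shows that it has period $4\pi\mathrm i$ in each coordinate.

Let $\mathcal L$ be the column space of $X_1$. Let $\mathcal L'$ be the common kernel of the integer vectors orthogonal to $\mathcal L$. Since $\Gamma$ vanishes on $\mathcal L$, it vanishes on $\mathrm i\mathcal L$, and hence on $\mathrm i(\mathcal L+4\pi\mathbb Z^n)$. By Kronecker's approximation theorem, the closure of $\mathcal L+4\pi\mathbb Z^n$ contains $\mathcal L'$. So $\Gamma$ vanishes on $\mathrm i\mathcal L'$, and therefore on $\mathcal L'$. This is the first assertion.

Strict domination thus requires that $X\beta\in\mathcal L'$ only when $\beta_2=0$. Take a basis of the lattice of integer vectors orthogonal to $\mathcal L$, and add up coefficients over equal rows of $X$. This gives (D). ∎

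## 6. Application

**Standard designs.** The smallest case of Theorem 1 compares two medians with five specimens per group and a common unknown shape. The usual 5% critical value $3.84$ is less than $n=10$, so all four tests are strictly dominated. In this and other common problems, the gain (8) is a positive function of $\theta$ times the factor shown below. Each design point involved is assumed to have at least five specimens.

| Null hypothesis | Contrast $k$ | Factor in the gain |
|---|---|---|
| Equal medians, or zero slope in a simple regression | $(1,-1)$ | $(\eta_1-\eta_2)^2$ |
| No quadratic term, with three equally spaced levels | $(1,-2,1)$ | $(\eta_1\eta_3-\eta_2^2)^2$ |
| No interaction in a $2\times2$ factorial | $(1,-1,-1,1)$ | $(\eta_1\eta_4-\eta_2\eta_3)^2$ |

Theorem 2 covers a single random sample from $\mathcal{BS}(\alpha,\eta)$. With $\alpha_0<2$ and $c=3.84$, it applies for $n\ge8$ to the score test and for $n\ge5$ to the other three.

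**Confidence regions.** Under the assumptions of Theorem 1, apply $\phi^*$ to $y-X_2\beta_2^{(0)}$ for each candidate value $\beta_2^{(0)}$. The resulting region has exactly the same coverage as the one obtained from $\phi$. It is strictly less likely to contain each false value.

**Run-outs.** Suppose that the specimens are censored at fixed positive times. On samples without censoring, $S_1$ and $S_4$ take their complete-data values. Adding a constant to all $y_i$ leaves these statistics unchanged, so the compact set on which the test is altered can be moved below all the censoring times. Theorems 1 and 2 therefore also hold for the likelihood ratio and gradient tests under type I censoring.

## 7. Discussion

Local power to order $n^{-1/2}$ does not separate the four tests for $\mathcal{BS}$ regression coefficients. Under the conditions of Theorems 1 and 2, however, each test can be improved at every alternative without changing any null rejection probability. In particular, none of them maximizes a weighted average of power among tests of its size. Bayes tests, which compare integrated likelihoods, are given by multi-affine inequalities on the fibres automatically, by (3). The four standard tests are not.

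These results concern admissibility. The gain (8) may be extremely small, and we give no lower bound on its size. They do not rank the four tests against one another. Nor do they conflict with the recommendation of Lemonte and Ferrari (2011), which rests on the accuracy of the nominal level.

Several cases remain open:

* designs without replicates, such as those simulated by Lemonte and Ferrari (2011);
* designs with two to four replicates per point, although an affine structure like (3) is already present with three;
* hypotheses not given by integer contrasts, for which strict domination would require altering the test on an unbounded set;
* shape hypotheses with $\alpha_0\ge2$.
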